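\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\bx}{\mathbf x}
\newcommand{\bd}{\mathbf d}
\newcommand{\td}{\tilde{\mathbf d}}
\newcommand{\tl}{\tilde\lambda}

\title{A Short Convergence Proof for Stochastic Dynamic Barrier\\ Perturbed Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

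\begin{abstract}
We revisit the Stochastic Dynamic Barrier Perturbed Gradient (SDBPG) method of Ahmadi, Cao, Mokhtari and Yazdandoost Hamedani for nonconvex simple bilevel optimization. Their main theorem bounds both stationarity residuals after $K$ iterations by $\cO(K^{-1/2}+K^{1/2-\varsigma})$, provided that the expected fraction of iterates in a certain bad region is $\cO(K^{-\varsigma})$. Its proof rests on estimating the distance between the sampled and the exact search directions. We give a short proof that never estimates this distance. It uses one descent inequality, the complementarity relation of the sampled multiplier, and a minimum-norm property of the exact direction. For the same algorithm and parameters, it yields the stronger bound $\cO(K^{-1/2}+K^{-\varsigma})$. It also shows that, once its test for the bad region is switched off, SDBPG needs no assumption on its trajectory and reaches $(\epsilon,\epsilon)$-stationarity with $\cO(\epsilon^{-3})$ upper-level and $\cO(\epsilon^{-4})$ lower-level samples.
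\end{abstract}

\section{Introduction}

Simple bilevel optimization uses one objective to choose among the minimizers of another. It models learning tasks with a strict order of priorities, such as removing data from a trained model while keeping the model useful~\cite{blur}. We consider the stochastic problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\mathbb R^n} f(\bx)=\E[\tilde f(\bx,\xi_f)]
\quad\text{s.t.}\quad
\bx\in\argmin_{\mathbf z\in\mathbb R^n} g(\mathbf z)=\E[\tilde g(\mathbf z,\xi_g)],
\end{equation}
in which $f$ and $g$ are smooth and neither has to be convex.

Dynamic Barrier Gradient Descent (DBGD), due to Gong et al.~\cite{gong}, moves against $\nabla f+\lambda\nabla g$, with $\lambda\ge0$ just large enough to secure a prescribed first-order decrease of $g$. Cao et al.~\cite{cao} proved that, with exact gradients, it finds an $(\epsilon,\epsilon)$-stationary point in $\cO(\epsilon^{-2})$ iterations. The obstacle to a stochastic version is that $\lambda$ can be of order $\|\nabla g\|^{-1}$. The direction is therefore very sensitive to noise at the points that the method is meant to find.

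Two recent papers address this obstacle; see Table~\ref{tab:comparison}. Ahmadi et al.~\cite{ahmadi} introduced SDBPG, which adds a constant $\gamma$ to the denominator of the multiplier. Their main result~\cite[Theorem~3.3]{ahmadi} concerns a version that sets the multiplier to zero when a test suggests that the iterate is in a bad region, and it assumes that this region is rarely visited. The proof uses seven lemmas, including a Lipschitz estimate for the direction as a function of the two gradients, bias and second-moment bounds, and the solution of an implicit inequality. Cortild et al.~\cite{cortild} changed the multiplier slightly and obtained a guarantee with no test and no rare-visit assumption. Their analysis is more compact, but it also uses a Lipschitz estimate, separate descent lemmas for $f$ and $g$, and an implicit inequality. Since it concerns another algorithm, it does not imply the theorem of~\cite{ahmadi}.

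\textbf{Gap.} Both analyses show that the sampled direction is close to a noise-free direction. This step accounts for much of their length, and it asks for more than stationarity requires.

\paragraph{Contributions.}
We prove~\cite[Theorem~3.3]{ahmadi} without that step.
\begin{itemize}[leftmargin=1.5em]
\item \textbf{A short proof (Section~\ref{sec:sdbpg}).} We apply the descent lemma once, to $f+cg$, along the direction that the algorithm takes. The perturbation then contributes a favorable term $\gamma\tl_k^2$, where $\tl_k$ is the sampled multiplier. This term pays both for the error caused by the perturbation and for the noise amplified by the multiplier. The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:main}.
\item \textbf{A stronger conclusion (Theorem~\ref{thm:main}).} With no extra work, the term $K^{1/2-\varsigma}$ improves to $K^{-\varsigma}$, and the batch sizes can be reduced from $(K,K^2)$ to $(\lceil K^{1/2}\rceil,K)$. The rare-visit assumption is used only for the steps at which the test resets the multiplier.
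\item \textbf{The penalty-regularized variant (Section~\ref{sec:pr}).} The same descent inequality gives the guarantee for PR-SDBPG in~\cite[Theorem~4.2]{ahmadi} in a few lines, again with smaller batches.
\end{itemize}

\begin{table}[t]
\centering
\caption{Stochastic gradients sufficient for $(\epsilon,\epsilon)$-stationarity. Here $\varsigma$ is the exponent in the rare-visit assumption, and $\delta=\varsigma-\frac12$.}
\label{tab:comparison}
\small
\begin{tabular}{@{}llccl@{}}
\toprule
\textbf{Reference}&\textbf{Method}&\textbf{Upper}&\textbf{Lower}&\textbf{Rare visits}\\
\midrule
Ahmadi et al.~\cite{ahmadi}&SDBPG, test on&$\cO(\epsilon^{-2/\delta})$&$\cO(\epsilon^{-3/\delta})$&$\varsigma\in(\frac12,1]$\\
Ahmadi et al.~\cite{ahmadi}&PR-SDBPG&$\cO(\epsilon^{-8})$&$\cO(\epsilon^{-10})$&Not assumed\\
Ahmadi et al.~\cite{ahmadi}&VR-PR-SDBPG&$\cO(\epsilon^{-6})$&$\cO(\epsilon^{-8})$&Not assumed\\
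Cortild et al.~\cite{cortild}&SDBGD&$\cO(\epsilon^{-4})$&$\cO(\epsilon^{-7})$&Not assumed\\
\midrule
Theorem~\ref{thm:main}&SDBPG, test on&$\cO(\epsilon^{-3})$&$\cO(\epsilon^{-4})$&$\varsigma\in[\frac12,1]$\\
Theorem~\ref{thm:main}&SDBPG, test off&$\cO(\epsilon^{-3})$&$\cO(\epsilon^{-4})$&Not assumed\\
Theorem~\ref{thm:pr}&PR-SDBPG&$\cO(\epsilon^{-5})$&$\cO(\epsilon^{-7})$&Not assumed\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional related work}

\paragraph{Dynamic barrier analyses.}
Several of our ingredients come from the papers above. A weight of order $1/\eta$ on $g$, where $\eta$ is the step size, is implicit in~\cite{cao}. That paper also has the idea of bounding $\lambda\|\nabla g\|^2$ instead of $\lambda$. The function $f+cg$ and its cross term appear in the analysis of PR-SDBPG in~\cite{ahmadi}, where $c$ is chosen to exceed every exact multiplier; our $c$ need not do so. Our three cases for a step at which the test fires also follow~\cite{ahmadi}. Cortild et al.~\cite[Lemma~A.2]{cortild} record the complementarity relation for their multiplier, including the analogue of $\gamma\tl_k^2$. They apply it with exact gradients and discard that term. We apply it with sampled gradients and keep the term.

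\paragraph{Descent along the sampled direction.}
Working with the optimality conditions of a sampled subproblem is standard in stochastic composite optimization~\cite{glz}. The closest precedent for our strategy is the analysis of stochastic multi-gradient descent by Chen~\cite{chen}. It proves descent along the sampled direction and then passes to the true stationarity measure through a minimum-norm property. The weights there lie in a simplex. Here the multiplier ranges over $[0,\infty)$, and the term $\gamma\tl_k^2$ takes the place of boundedness.

\section{Preliminaries}

\subsection{Assumptions and definitions}

\begin{assumption}\label{as:smooth}
The functions $f$ and $g$ are differentiable and bounded below. Their gradients are Lipschitz with constants $L_f$ and $L_g$.
\end{assumption}

\begin{assumption}\label{as:noise}
At every $\bx$, the oracles $\nabla\tilde f(\bx,\xi_f)$ and $\nabla\tilde g(\bx,\xi_g)$ have means $\nabla f(\bx)$ and $\nabla g(\bx)$, and mean squared errors at most $\nu_f^2$ and $\nu_g^2$. All samples are drawn independently.
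\end{assumption}

\begin{assumption}\label{as:bounded}
For every $\bx$, we have $\|\nabla f(\bx)\|\le G_f$ and $\|\nabla g(\bx)\|\le C_g$.
\end{assumption}

Theorem~3.3 of~\cite{ahmadi} assumes $\E\|\nabla\tilde f(\bx,\xi_f)\|\le G_f$ and $\E\|\nabla\tilde g(\bx,\xi_g)\|\le C_g$, which imply Assumption~\ref{as:bounded} by Jensen's inequality. We fix a starting point $\bx_0$ and write $\Delta_f\triangleq f(\bx_0)-\inf f$, $\Delta_g\triangleq g(\bx_0)-\inf g$ and $[t]_+\triangleq\max\{t,0\}$. Unless stated otherwise, constants in $\cO(\cdot)$ depend only on $\Delta_f$, $\Delta_g$ and the constants in the assumptions in force.

\paragraph{Stationarity metric.}
Accuracy is measured by the criterion of Cao et al.~\cite{cao}, taken in expectation as in~\cite{ahmadi}.

\begin{definition}
A random point $\bx$ is $(\epsilon_f,\epsilon_g)$-stationary for~\eqref{eq:problem} if, for some random $\lambda\ge0$,
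\[
\E\|\nabla f(\bx)+\lambda\nabla g(\bx)\|^2\le\epsilon_f
\qquad\text{and}\qquad
\E\|\nabla g(\bx)\|^2\le\epsilon_g .
\]
\end{definition}

\section{Stochastic DBGD with a perturbed multiplier}\label{sec:sdbpg}

Write $v_k\triangleq\nabla f(\bx_k)$ and $u_k\triangleq\nabla g(\bx_k)$. For a barrier parameter $\beta>0$, the exact DBGD direction is the projection of $v_k$ onto $\{\bd:u_k^\top\bd\ge\beta\|u_k\|^2\}$. It equals
\begin{equation}\label{eq:exact}
\bd_k=v_k+\lambda_ku_k,\qquad
\lambda_k=\Big[\beta-\frac{u_k^\top v_k}{\|u_k\|^2}\Big]_+,
\end{equation}
where $\lambda_k=0$ if $u_k=0$. Since $\lambda_k\ge0$, stationarity follows from a bound on $\E[\|\bd_k\|^2+\|u_k\|^2]$.

\subsection{The method: perturbation and bad-region test}

For thresholds $\tau,\theta>0$, the bad region is
\[
\mathcal R\triangleq\big\{\bx:\ \|\nabla g(\bx)\|^2\le\tau,\ \ \nabla g(\bx)^\top\nabla f(\bx)<-\theta\|\nabla g(\bx)\|^2\big\}.
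\]
Algorithm~\ref{alg} states both versions of SDBPG. With the test on, it is the method of~\cite[Theorem~3.3]{ahmadi}. With the test off, it is~\cite[Algorithm~1]{ahmadi}.

\begin{algorithm}[ht]
\caption{SDBPG~\cite{ahmadi}}
\label{alg}
\begin{algorithmic}[1]
\For{$k=0,\dots,K-1$}
\State Average $N_f$ stochastic gradients of $f$ at $\bx_k$ to get $\tilde v_k$, and $N_g$ of $g$ to get $\tilde u_k$.
\State If the test is on, form $\hat v_k$ and $\hat u_k$ in the same way from separate samples.
\If{the test is on, $\|\hat u_k\|^2\le\tau/2$, and $\hat u_k^\top\hat v_k<-\theta\|\hat u_k\|^2$}
\State $\tl_k\gets0$ \Comment{the test fires}
\Else
\State $\tl_k\gets\big[\beta-\tilde u_k^\top\tilde v_k/(\|\tilde u_k\|^2+\gamma)\big]_+$
\EndIf
\State $\td_k\gets\tilde v_k+\tl_k\tilde u_k$ and $\bx_{k+1}\gets\bx_k-\eta\td_k$
\EndFor
\end{algorithmic}
\end{algorithm}

We express the parameters through $h\triangleq K^{-1/4}$:
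\begin{equation}\label{eq:params}
\eta=\beta=\theta=h,\qquad \tau=h^2,\qquad \gamma=h^4,\qquad N_f\ge h^{-2},\qquad N_g\ge h^{-4}.
\end{equation}
The setting of~\cite[Theorem~3.3]{ahmadi} is the special case $N_f=K$, $N_g=K^2$.

Let $D_k$ be the event that the test fires at iteration $k$, and let
\[
p_k\triangleq\mathbb P\big(D_k\cap\{\bx_k\in\mathcal R\}\big).
\]
If the test is off, then $D_k=\emptyset$ and $p_k=0$. We write $\E_k$ for expectation given all earlier iterations and the test samples of iteration $k$. Under $\E_k$, both $\bx_k$ and the outcome of the test are fixed, while $\tilde v_k$ and $\tilde u_k$ are independent and unbiased. By Assumption~\ref{as:noise} and~\eqref{eq:params},
\begin{equation}\label{eq:noise}
\E_k\|\tilde v_k-v_k\|^2\le\nu_f^2h^2,\qquad
\E_k\|\tilde u_k-u_k\|^2\le\nu_g^2h^4,\qquad
\E\|\hat u_k-u_k\|^2\le\nu_g^2h^4 .
\end{equation}

\subsection{Convergence analysis}

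Assumptions~\ref{as:smooth}--\ref{as:bounded} are in force from here on. For a weight $c\ge0$, define
\[
\Phi\triangleq f+cg,\qquad e_k\triangleq(\tilde v_k-v_k)+c(\tilde u_k-u_k).
\]
The error $e_k$ is ordinary mini-batch noise and does not involve the multiplier. Whatever the value of $\tl_k$, we have
\begin{equation}\label{eq:identity}
\nabla\Phi(\bx_k)=\td_k+(c-\tl_k)\tilde u_k-e_k .
\end{equation}

\begin{lemma}[Descent]\label{lem:descent}
Let $\eta>0$ and $c\ge0$ satisfy $\eta(L_f+cL_g)\le\frac12$. For any value of $\tl_k$,
\[
\tfrac12\|\td_k\|^2+(c-\tl_k)\,\tilde u_k^\top\td_k\le\frac{\Phi(\bx_k)-\Phi(\bx_{k+1})}{\eta}+\|e_k\|^2 .
\]
\end{lemma}

For the rest of this section we use the parameters~\eqref{eq:params}, and we take $c$ of the largest order that Lemma~\ref{lem:descent} allows:
\begin{equation}\label{eq:weight}
c\triangleq\frac ah,\qquad a\triangleq\frac1{2(L_f+L_g)+4}\le\frac14 .
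\end{equation}
The factor $c-\tl_k$ can be negative. Nevertheless, the cross term controls both the lower-level gradient and the multiplier.

\begin{lemma}[Cross term]\label{lem:cross}
If $h\le a$, then
\[
\E\big[(c-\tl_k)\,\tilde u_k^\top\td_k\big]\ge\tfrac12\,\E\big[a\|u_k\|^2+\gamma\tl_k^2\big]-\cO(h^2+p_k).
\]
\end{lemma}

The decrease of $\Phi$ thus controls $\|\td_k\|^2$, $\|u_k\|^2$ and $\gamma\tl_k^2$. These three quantities bound the length of $\bd_k$.

\begin{lemma}[Length of the exact direction]\label{lem:transfer}
For every $k$,
\[
\|\bd_k\|\le\big(\E_k\|\td_k\|^2\big)^{1/2}+\nu_fh+\nu_g\big(\E_k[\gamma\tl_k^2]\big)^{1/2}+2h\|u_k\| .
\]
\end{lemma}

Summing over $k$ gives the main result. The rare-visit assumption of~\cite{ahmadi} enters only to bound $\sum_kp_k$.

\begin{assumption}[Rare visits]\label{as:rare}
There are $\varsigma\in(0,1]$ and $M\ge0$, independent of $K$, such that $\sum_{k=0}^{K-1}\mathbb P(\bx_k\in\mathcal R)\le MK^{1-\varsigma}$.
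\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:bounded}, run Algorithm~\ref{alg} with the parameters~\eqref{eq:params}. For every $K\ge1$,
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\big[\|\bd_k\|^2+\|\nabla g(\bx_k)\|^2\big]=\cO\Big(K^{-1/2}+\frac1K\sum_{k=0}^{K-1}p_k\Big).
\end{equation}
Consequently, there is an index $k^*\in\{0,\dots,K-1\}$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If the test is on and Assumption~\ref{as:rare} holds, then $\E\|\bd_{k^*}\|^2$ and $\E\|\nabla g(\bx_{k^*})\|^2$ are both $\cO(K^{-1/2}+K^{-\varsigma})$. If the test is off, both are $\cO(K^{-1/2})$ without Assumption~\ref{as:rare}.
\item Suppose that the test is off, or that Assumption~\ref{as:rare} holds with $\varsigma\ge\frac12$. For $\epsilon\in(0,1]$, a horizon $K=\cO(\epsilon^{-2})$ makes $\bx_{k^*}$ an $(\epsilon,\epsilon)$-stationary point. The upper- and lower-level sample complexities are $\cO(\epsilon^{-4})$ and $\cO(\epsilon^{-6})$ for $(N_f,N_g)=(K,K^2)$. They are $\cO(\epsilon^{-3})$ and $\cO(\epsilon^{-4})$ for $(N_f,N_g)=(\lceil K^{1/2}\rceil,K)$.
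\end{enumerate}
\end{theorem}

\begin{remark}[Recovery of the original theorem]
Theorem~3.3 of~\cite{ahmadi} takes the test on and $(N_f,N_g)=(K,K^2)$, and makes three assertions. The first is the bound $\cO(K^{-1/2}+K^{1/2-\varsigma})$ on the two residuals in (a). It follows because $K^{-\varsigma}\le K^{1/2-\varsigma}$. The second gives the sample complexities $\cO(\epsilon^{-2/\delta})$ and $\cO(\epsilon^{-3/\delta})$ when $\delta=\varsigma-\frac12\in(0,\frac12]$. It follows from (b), because $2/\delta\ge4$ and $3/\delta\ge6$. The third gives $\cO(\epsilon^{-4})$ and $\cO(\epsilon^{-6})$ when $\mathcal R$ is empty, which is (b) with $\varsigma=1$.
\end{remark}

\begin{remark}[Meaning of the term $\gamma\tl_k^2$]
When the test does not fire, $\tl_k$ is the unperturbed multiplier~\eqref{eq:exact} for the vectors $(\tilde v_k,0)$ and $(\tilde u_k,\sqrt\gamma)$ in $\mathbb R^{n+1}$. The corresponding direction has squared length $\|\td_k\|^2+\gamma\tl_k^2$. The perturbation therefore acts as one more coordinate of error in $\nabla g$, of the same order $h^2$ as the noise allowed by~\eqref{eq:noise}.
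\end{remark}

\section{The penalty-regularized variant}\label{sec:pr}

This section is not needed for Theorem~\ref{thm:main}. With its penalty and regularization parameters equal to $1$, as in~\cite[Theorem~4.2]{ahmadi}, PR-SDBPG is Algorithm~\ref{alg} with the test off and with the multiplier $\tl_k=\Lambda(\tilde u_k,\tilde v_k)$, where
\[
\Lambda(u,v)\triangleq\Big[\frac{\beta(\|u\|^2+1)-u^\top v}{2\|u\|^2+1}\Big]_+ .
\]
Its upper-level residual is $\bd_k^{\mathrm{PR}}\triangleq v_k+\Lambda(u_k,v_k)u_k$.

\begin{theorem}\label{thm:pr}
Under Assumptions~\ref{as:smooth}--\ref{as:bounded}, run PR-SDBPG with $\beta=\Theta(\epsilon^{-1})$, $\eta=\Theta(\epsilon^2)$, $K=\Theta(\epsilon^{-4})$, $N_f\ge\epsilon^{-1}$ and $N_g\ge\epsilon^{-3}$. For all sufficiently small $\epsilon$, some $k^*\in\{0,\dots,K-1\}$ satisfies
\[
\E\|\bd_{k^*}^{\mathrm{PR}}\|^2+\E\|\nabla g(\bx_{k^*})\|^2=\cO(\epsilon),
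\]
with a constant that also depends on those in $\Theta(\cdot)$. In particular, $\cO(\epsilon^{-5})$ upper-level and $\cO(\epsilon^{-7})$ lower-level samples suffice.
\end{theorem}

\begin{remark}[Comparison with the original guarantee]
The orders of $\beta$, $\eta$ and $K$ are those of~\cite[Theorem~4.2]{ahmadi}, which uses batches of order $\epsilon^{-4}$ and $\epsilon^{-6}$. We do not reanalyze the variance-reduced method VR-PR-SDBPG of that paper.
\end{remark}

\section{Conclusion}

The convergence of SDBPG follows from one descent inequality for $f+cg$ along the sampled direction, with no estimate of the bias, variance or continuity of that direction. The argument recovers the main theorem of~\cite{ahmadi} with a better dependence on the visit frequency and with smaller batches. It also shows that the rare-visit assumption can be dropped together with the test. We make no claim that the resulting sample complexities are optimal.

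\appendix
\section*{Technical Appendix}

We drop the index $k$ when a single iteration is considered. Each multiplier rule above satisfies $\tl\le\beta+\|\tilde v\|/\sqrt{\|\tilde u\|^2+\gamma}$, with $\gamma=1$ for PR-SDBPG. Hence $\tl$, $\tl\tilde u$, $\td$ and the iterates are square integrable, and all expectations below are finite.

\section{Proofs of Lemmas~\ref{lem:descent}--\ref{lem:transfer}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
The gradient of $\Phi$ is Lipschitz with constant $L_f+cL_g\le1/(2\eta)$, so
\[
\frac{\Phi(\bx_k)-\Phi(\bx_{k+1})}{\eta}\ge\nabla\Phi(\bx_k)^\top\td-\tfrac14\|\td\|^2 .
\]
Substitute~\eqref{eq:identity} and use $e^\top\td\le\|e\|^2+\frac14\|\td\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Write $T\triangleq(c-\tl)\,\tilde u^\top\td$.

\textbf{The test does not fire.} Put $s\triangleq\|\tilde u\|^2+\gamma$, so that $\tl s=[hs-\tilde u^\top\tilde v]_+$. This gives $\tl s\le hs+\|\tilde v\|\sqrt s$, and also the complementarity relation
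\[
\tilde u^\top\td=\tilde u^\top\tilde v+\tl s-\gamma\tl\ \ge\ hs-\gamma\tl,
\qquad\text{with equality if }\tl>0 .
\]
We may multiply this relation by $c-\tl$, because either it is an equality or $c-\tl=c>0$. Since $ch=a$, we obtain
\begin{align*}
T&\ge(c-\tl)(hs-\gamma\tl)\\
&\ge(a-h^2)s-h\|\tilde v\|\sqrt s+\gamma\tl^2-\gamma c\tl\\
&\ge\frac a2s+\frac\gamma2\tl^2-\frac{h^2}{a}\|\tilde v\|^2-\frac{\gamma c^2}2 .
\end{align*}
The last line uses $h^2\le a^2\le a/4$ and Young's inequality, in the forms $h\|\tilde v\|\sqrt s\le as/4+h^2\|\tilde v\|^2/a$ and $c\tl\le(\tl^2+c^2)/2$. Now $\gamma c^2=a^2h^2$, $\E_ks\ge\|u\|^2$ and $\E_k\|\tilde v\|^2\le G_f^2+\nu_f^2$. Therefore, outside $D_k$,
\[
\E_kT\ge\tfrac12\E_k\big[a\|u\|^2+\gamma\tl^2\big]-\cO(h^2).
\]

\textbf{The test fires.} Here $\tl=0$ and $\E_kT=c\,\E_k[\tilde u^\top\tilde v]=c\,u^\top v$. Thus, on $D_k$,
\[
\E_kT=\tfrac12\E_k\big[a\|u\|^2+\gamma\tl^2\big]-ar,
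\qquad r\triangleq\tfrac12\|u\|^2-\frac{u^\top v}h .
\]
There are three possibilities. We use $h\le1$ and $\|v\|\le G_f$.
\begin{itemize}[leftmargin=1.5em]
\item If $\bx_k\in\mathcal R$, then $\|u\|\le h$, so $r\le1+G_f$.
\item If $\bx_k\notin\mathcal R$ and $\|u\|\le h$, then $-u^\top v\le h\|u\|^2$, so $r\le\frac32h^2$.
\item If $\|u\|>h$, then $\|\hat u\|\le h/\sqrt2\le\frac34\|u\|$, so $\|u\|\le4\|\hat u-u\|$. Hence
\[
r\le(1+G_f)\frac{\|u\|^2}{h^2}\le16(1+G_f)\frac{\|\hat u-u\|^2}{h^2}.
\]
\end{itemize}
By~\eqref{eq:noise}, it follows that $\E[r\mathbf 1_{D_k}]\le(1+G_f)(p_k+16\nu_g^2h^2)+\frac32h^2$. Adding the expectations over $D_k$ and its complement proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
By~\eqref{eq:exact}, $\lambda_k$ minimizes the quadratic $t\mapsto\|v+(t-h)u\|^2$ over $t\ge0$. Two uses of the triangle inequality give
\begin{equation}\label{eq:minnorm}
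\|\bd\|\le\|v+tu\|+2h\|u\|\qquad\text{for every }t\ge0 .
\end{equation}
Taking $t=\tl$, we get
\[
\|\bd\|\le\|\td\|+\|\tilde v-v\|+\tl\,\|\tilde u-u\|+2h\|u\| .
\]
Apply $\E_k$, under which $\bd$ and $u$ are fixed. The claim follows from the Cauchy--Schwarz inequality, \eqref{eq:noise} and $\gamma=h^4$. In particular, $\E_k[\tl\|\tilde u-u\|]\le\nu_g(\E_k[\gamma\tl^2])^{1/2}$, regardless of the dependence between $\tl$ and $\tilde u$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Suppose first that $h>a$. Taking $t=0$ in~\eqref{eq:minnorm} gives $\|\bd_k\|\le G_f+2C_g$. The left side of~\eqref{eq:main} is then bounded by a constant, while $K^{-1/2}=h^2>a^2$. So~\eqref{eq:main} holds.

Now let $h\le a$. By~\eqref{eq:weight}, $\eta(L_f+cL_g)\le a(L_f+L_g)\le\frac12$. By~\eqref{eq:noise}, $\E\|e_k\|^2\le2(\nu_f^2+a^2\nu_g^2)h^2$. Set $S_k\triangleq\|\td_k\|^2+a\|u_k\|^2+\gamma\tl_k^2$. Lemmas~\ref{lem:descent} and~\ref{lem:cross} give
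\[
\tfrac12\E S_k\le\frac{\E[\Phi(\bx_k)-\Phi(\bx_{k+1})]}h+\cO(h^2+p_k).
\]
When we average over $k$, the first term on the right telescopes to at most
\[
\frac{\Delta_f+c\Delta_g}{hK}=h^3\Delta_f+ah^2\Delta_g=\cO(h^2).
\]
Squaring Lemma~\ref{lem:transfer} shows that $\E[\|\bd_k\|^2+\|u_k\|^2]=\cO(\E S_k+h^2)$. This proves~\eqref{eq:main}.

Let $k^*$ index the smallest summand on the left of~\eqref{eq:main}. The average of the $p_k$ is at most $MK^{-\varsigma}$ under Assumption~\ref{as:rare}, and it is zero if the test is off. This proves (a). Under the hypotheses of (b), both residuals are $\cO(K^{-1/2})$, so $K=\cO(\epsilon^{-2})$ suffices. The algorithm draws at most $2KN_f$ upper-level and $2KN_g$ lower-level samples, which gives the stated complexities.
\end{proof}

\section{Proof of Theorem~\ref{thm:pr}}

\begin{proof}
For arbitrary vectors $u,v$, let $\lambda=\Lambda(u,v)$ and $\bd=v+\lambda u$. The definition of $\Lambda$ gives $u^\top\bd\ge(\beta-\lambda)(\|u\|^2+1)$, with equality if $\lambda>0$. Whether or not $\lambda=0$, it follows that
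\begin{equation}\label{eq:prcross}
(\beta-\lambda)\,u^\top\bd\ge\|(\beta-\lambda)u\|^2 .
\end{equation}
Take $c=\beta$ in the definitions of $\Phi$ and $e_k$. For small $\epsilon$, we have $\beta\ge1$ and $\eta(L_f+\beta L_g)\le\frac12$. We use~\eqref{eq:identity}, then~\eqref{eq:prcross} for the sampled gradients together with Lemma~\ref{lem:descent}, to get
\begin{align*}
\|\nabla\Phi(\bx_k)\|^2&\le3\big(\|\td_k\|^2+\|(\beta-\tl_k)\tilde u_k\|^2+\|e_k\|^2\big)\\
&\le\frac{6\,(\Phi(\bx_k)-\Phi(\bx_{k+1}))}\eta+9\|e_k\|^2 .
\end{align*}
Averaging over $k$ yields
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(\bx_k)\|^2\le\frac{6(\Delta_f+\beta\Delta_g)}{\eta K}+18\Big(\frac{\nu_f^2}{N_f}+\frac{\beta^2\nu_g^2}{N_g}\Big)=\cO(\epsilon).
\]
For the exact gradients, $\nabla\Phi(\bx_k)=\bd_k^{\mathrm{PR}}+(\beta-\Lambda(u_k,v_k))u_k$. The two summands have a nonnegative inner product by~\eqref{eq:prcross}, so $\|\bd_k^{\mathrm{PR}}\|\le\|\nabla\Phi(\bx_k)\|$. Also, $\beta\|u_k\|\le\|\nabla\Phi(\bx_k)\|+G_f$. Hence
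\[
\|\bd_k^{\mathrm{PR}}\|^2+\|u_k\|^2\le3\|\nabla\Phi(\bx_k)\|^2+2G_f^2/\beta^2 .
\]
Choosing $k^*$ to minimize $\E\|\nabla\Phi(\bx_k)\|^2$ proves the bound. The sample counts are $KN_f$ and $KN_g$, with $N_f=\lceil\epsilon^{-1}\rceil$ and $N_g=\lceil\epsilon^{-3}\rceil$.
\end{proof}

\end{document}
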